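\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathcal C}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\newcommand{\ladd}{\le_{\rm add}}
\newcommand{\lmul}{\le_{\rm mult}}
\newcommand{\lew}{\le_{\rm ew}}
\newcommand{\lst}{\le_{\rm st}}
\newcommand{\lc}{\le_{\rm c}}

\title[The weakest orders for Sobol indices]{On the weakest stochastic orders for the consistency of Sobol indices in convex additive and product models}
\author{Claude}
\date{Autonomous unpublished manuscript}

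\begin{document}

\begin{abstract}
Cousin, Janon, Maume-Deschamps and Niang gave conditions on two laws of an input which order its Sobol indices in all additive models with a non decreasing convex component, or in all product models with a non decreasing log-convex factor. We study how far these conditions can be weakened. The necessary and sufficient conditions are coNP-hard to decide for finitely supported laws, even with ordered means, and they cannot be checked on any family of test functions that is not dense up to affine maps. For laws comparable in van Zwet's convex transform order, however, ordered means and variances suffice. This gives sharp bounds on the Sobol indices over log-concave inputs with given means and variances, when all the components of the model have the above shape.
\end{abstract}

\maketitle

\section*{Introduction}

The laws of the inputs of a model are seldom known exactly, so one would like a sensitivity analysis to react predictably when one of them is changed. For an output $f=f(X_1,\dots,X_k)$ with independent inputs, the Sobol index and the total Sobol index of $X_i$ are
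\[
S_i=\frac{\var(\E(f\mid X_i))}{\var f},\qquad
S_{T_i}=\frac{\E(\var(f\mid X_j,\ j\ne i))}{\var f}.
\]
Cousin, Janon, Maume-Deschamps and Niang \cite{CJMN} asked which stochastic orders guarantee that these indices decrease when $X_i$ is replaced by a less uncertain $X_i^*$. For additive models whose $i$-th component is non decreasing and convex, their Theorem 2.1 requires the excess wealth order and ordered finite left end points. For product models whose $i$-th factor is non decreasing and log-convex, their Theorem 2.3 requires the dispersive and the usual stochastic orders. They also proposed to use such comparisons to bound Sobol indices over classes of laws.

We keep these two families of models and ask how far the hypotheses on the laws can be relaxed. Each family has a weakest admissible order, which we denote by $\ladd$ and $\lmul$. Our main results are two lower bounds on the complexity of these orders.
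\begin{itemize}
\item For finitely supported laws with rational data written in binary, deciding $\ladd$ is coNP-complete and deciding $\lmul$ is coNP-hard, even when the means are ordered (Theorem \ref{th:hard}). The hypotheses of \cite{CJMN} can be checked in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no improvement that keeps this property is necessary and sufficient.
\item Every non decreasing convex function is, up to an affine map and a small error on a given finite set, the only obstruction for some pair of laws (Theorem \ref{th:dense}). This is unconditional, and the pair can be taken ordered in the usual stochastic order. In particular, it is not enough to test functions with a bounded number of kinks.
\end{itemize}
There is nevertheless room for improvement. The excess wealth order with ordered means is enough for both families (Proposition \ref{pr:ew}). So is the convex transform order with ordered means and variances (Theorem \ref{th:zwet}). The latter condition compares distinct laws with the same mean and variance, which the orders of \cite{CJMN} cannot do. It yields attained bounds on the indices over log-concave inputs with given means and variances, when all components have the above shape (Theorem \ref{th:lc}).

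The conjunction of $\ladd$ and the usual stochastic order is the order $\le_{\rm st:icx}$ of Shaked and Shanthikumar \cite{SS98}, who introduced the excess wealth order to get sufficient conditions for it; see also \cite{SSS}. Theorem \ref{th:dense} applies to $\le_{\rm st:icx}$, whereas Theorem \ref{th:hard} does not settle its complexity. A related order, defined by covariances of monotone functions, is characterized in \cite{MT}. Our decision problem is a special case of matrix copositivity, which is coNP-complete in general \cite{MK}. Encoding a subset sum by a concave quadratic function goes back to Sahni \cite{Sahni}, and sparse quadratic programs are studied in \cite{DK}. The difficulty here is that the quadratic form must be a difference of two variances, with monotonicity and convexity as the only constraints. Concerning bounds, Hart and Gremaud \cite{HG} study local perturbations of the marginal densities. Eitan \cite{Eitan} shows that the exponential law maximizes $\E\phi(X)$, for $\phi'''>0$, among standardized log-concave laws; the variances considered here are not functionals of this type.

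Throughout, $\C$ is the set of non decreasing convex functions from $\R$ to $\R$, and $c(Z)=\var(Z)/(\E Z)^2$. All inputs have finite variance. Section \ref{s:orders} contains the sufficient conditions and Section \ref{s:sobol} the lower bounds. Section \ref{s:ex} treats log-concave inputs, and Section \ref{s:concl} lists what remains open.

\section{Stochastic orders and the variance of convex transforms}\label{s:orders}

\subsection{Stochastic orders}
The first three orders below are classical; see \cite{SS07,vZ}. We write $F_X^{-1}$ for the quantile function of $X$.

\begin{defi}
For real random variables $X$ and $Y$, we write
\begin{enumerate}
\item $X\lst Y$ if $F_X^{-1}\le F_Y^{-1}$;
\item $X\lew Y$ (excess wealth order) if $\E(X-F_X^{-1}(p))_+\le\E(Y-F_Y^{-1}(p))_+$ for all $p\in(0,1)$;
\item $X\lc Y$ (convex transform order) if $Y$ has the law of $T(X)$, where $T$ is continuous, non decreasing and convex on an interval containing $X$ almost surely;
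\item $X\ladd Y$ if
\begin{equation}\label{eq:A}
\var g(X)\le\var g(Y)
\end{equation}
for all $g\in\C$ such that $g(X)$ and $g(Y)$ are square integrable;
\item $X\lmul Y$ if
\begin{equation}\label{eq:M}
c(e^{g(X)})\le c(e^{g(Y)})
\end{equation}
for all $g\in\C$ such that $e^{g(X)}$ and $e^{g(Y)}$ are square integrable.
\end{enumerate}
\end{defi}

\begin{remark}\label{rk:MA}
For bounded variables, $\lmul$ implies $\ladd$, because $\varepsilon^{-2}c(e^{\varepsilon g(X)})$ tends to $\var g(X)$ as $\varepsilon\to0$.
\end{remark}

\subsection{The excess wealth order}
The first half of the next proof is a variant of \cite[Theorem 4.2]{SSS}, with means in place of left end points. The second half is a crossing argument in the spirit of Jewitt \cite{Jewitt}.

\begin{prop}\label{pr:ew}
If $X\lew Y$ and $\E X\le\E Y$, then $X\ladd Y$ and $X\lmul Y$.
\end{prop}

\begin{proof}
Put $h=F_Y^{-1}-F_X^{-1}$ and $H(p)=(1-p)^{-1}\int_p^1h$. The relation $X\lew Y$ means that $h\le H$. As $H'=(H-h)/(1-p)$ almost everywhere, $H$ is then non decreasing.

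Let $g\in\C$, with $g(X)$ and $g(Y)$ integrable. We have $g(F_Y^{-1})-g(F_X^{-1})=\gamma h$, where
\[
\gamma=\int_0^1g'_+\big((1-s)F_X^{-1}+sF_Y^{-1}\big)\,ds
\]
is non negative and non decreasing. Whenever $H(p)\ge0$, Fubini's theorem gives
\begin{equation}\label{eq:tail}
\int_p^1\gamma h=\gamma(p)\int_p^1h+\int_{\gamma(p)}^\infty\Big(\int_{\{\gamma>s\}}h\Big)ds\ge(1-p)\gamma(p)H(p).
\end{equation}
Since $H(0)=\E Y-\E X\ge0$, this holds for all $p$. With $H\ge h$ we get $g(X)\lew g(Y)$. The excess wealth order implies the order of the variances \cite[Section 3.C]{SS07}, which proves \eqref{eq:A}.

For \eqref{eq:M}, it now suffices to show that $X\lew Y$ alone implies $c(e^X)\le c(e^Y)$. Translate $Y$ so that $\E e^X=\E e^Y$, and take $g=\exp$, so that $\int_0^1\gamma h=0$. If $H(p)\ge0$, then $\int_p^1\gamma h\ge0$ by \eqref{eq:tail}. Otherwise $h\le H<0$ on $(0,p)$, and the same inequality follows. This is the quantile characterization of the convex order between $e^X$ and $e^Y$ \cite[Section 3.A]{SS07}. Hence $\E e^{2X}\le\E e^{2Y}$.
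\end{proof}

Letting $p\to0$ in $h\le H$ shows that, under $\lew$, ordered finite left end points imply ordered means. Thus the hypotheses of both theorems of \cite{CJMN} imply those of Proposition \ref{pr:ew}. Theorem 2.3 of \cite{CJMN} also allows non increasing log-concave factors, and for these the improvement fails.

\begin{ex}
Let $X$ and $Y$ be drawn uniformly from the lists $(0,1,1)$ and $(0,0,2)$. Then $X\lew Y$, with equal means and equal left end points. However, $c(4^{-X})=1/2>50/121=c(4^{-Y})$.
\end{ex}

\subsection{The convex transform order}

\begin{theorem}\label{th:zwet}
If $X\lc Y$, $\E X\le\E Y$ and $\var X\le\var Y$, then $X\ladd Y$ and $X\lmul Y$.
\end{theorem}

The proof rests on the following covariance inequality.

\begin{lemma}\label{le:cov}
Let $Z$ be non constant, with values in a compact interval $I$. Let $h$ be continuous and convex on $I$, with $\E h(Z)\ge0$ and $\cov(h(Z),Z)\ge0$. Then
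\[
\cov\big(\gamma(Z)h(Z),g(Z)\big)\ge0
\]
for every $g\in\C$ and every continuous, non negative, non decreasing $\gamma$ on $I$.
\end{lemma}

\begin{proof}
We omit the argument $Z$. By linearity, we may replace $\gamma$ by the indicator of an event $A=\{Z>s\}$ of positive probability. Write $h=\ell+h_0$, where $\ell$ is the regression line of $h$ on $Z$. Since $\ell$ is non decreasing and $\E\ell\ge0$, Chebyshev's association inequality gives
\[
\cov(\mathbf 1_A\ell,g)=\P(A)\big[\cov(\ell,g\mid A)+\E(\ell\mid A)(\E(g\mid A)-\E g)\big]\ge0 .
\]

The convex function $h_0$ is orthogonal to affine functions. The set $\{h_0\le0\}$ is an interval $[z_1,z_2]$, which contains $\E Z$ by Jensen's inequality. It is not a point, since otherwise $\E h_0>0$. If $\phi$ is convex, then $\phi$ minus its affine interpolant at $z_1,z_2$ is non positive on $[z_1,z_2]$ and non negative elsewhere. Hence
\begin{equation}\label{eq:cvx}
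\E(h_0\phi)\ge0\quad\text{for every convex }\phi .
\end{equation}
Let $G=g-\E g$. By Jensen's inequality, $G\le0$ to the left of $\E Z$, and thus of $z_1$. We show that $\Phi(s)=\E(\mathbf 1_{Z>s}h_0G)$ is non negative.
\begin{itemize}
\item If $s<z_1$, then $h_0G\le0$ on $\{Z\le s\}$, so $\Phi(s)\ge\E(h_0G)\ge0$.
\item If $s\ge z_2$, then $\mathbf 1_{z>s}h_0(z)$ is non decreasing, and Chebyshev's inequality applies.
\item If $z_1\le s<z_2$ and $G(z_2)\le0$, then $h_0G\ge0$ on $(s,z_2]$, so $\Phi(s)\ge\Phi(z_2)\ge0$.
\item If $z_1\le s<z_2$ and $G(z_2)>0$, then the sets $\{z\le s,\ G>0\}$ and $\{z>s,\ G<0\}$ lie in $[z_1,z_2]$. Thus $\mathbf 1_{z>s}h_0G\ge h_0G_+$, and \eqref{eq:cvx} applies to $G_+$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:zwet}]
We may assume that $X$ is non constant and $Y=T(X)$. Suppose first that the interval on which $T$ is defined is compact. By smoothing, we may take $g$ of class $C^1$.

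For $\tau\in[0,1]$, let $W_\tau=(1-\tau)X+\tau Y$. Let $Z_\tau$ be the increasing affine image of $W_\tau$ whose mean and standard deviation interpolate linearly between those of $X$ and $Y$. For $0<\tau<1$, $W_\tau$ is a strictly increasing convex function of $X$. Hence $Y-X=(W_\tau-X)/\tau$ is a convex function of $W_\tau$, and $\partial_\tau Z_\tau=h(Z_\tau)$ with $h$ continuous and convex. The mean and the variance of $Z_\tau$ are non decreasing in $\tau$, so $h$ and $Z=Z_\tau$ satisfy the hypotheses of Lemma \ref{le:cov}. Therefore
\[
\partial_\tau\var g(Z_\tau)=2\cov(g'h,g)\ge0,
\]
which gives \eqref{eq:A}.

Fix $\tau$, and let a subscript $\theta\ge0$ refer to the probability with density proportional to $e^{\theta g(Z)}$. We claim that the hypotheses of Lemma \ref{le:cov} hold under this probability too. The lemma gives $\cov(h,e^{\theta g})\ge0$, so $\E_\theta h\ge0$. Next, let $b(\theta)$ be the slope and $h_\theta$ the residual in the regression of $h$ on $Z$ under $\P_\theta$. Differentiating the normal equations, we find
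\[
b'(\theta)\var_\theta Z=\E_\theta\big[g\,h_\theta\,(Z-\E_\theta Z)\big]=\cov_\theta\big((g-\min\nolimits_Ig)h_\theta,Z\big).
\]
This is non negative by the lemma applied to $h_\theta$ under $\P_\theta$. Thus $b(\theta)\ge b(0)\ge0$, and the claim is proved. Now \eqref{eq:M} follows from
\[
\partial_\tau\log\frac{\E e^{2g(Z_\tau)}}{(\E e^{g(Z_\tau)})^2}=2\E_2(g'h)-2\E_1(g'h)=2\int_1^2\cov_\theta(g'h,g)\,d\theta\ge0 .
\]

In general, let $(X_n,Y_n)$ be $(X,Y)$ conditioned on $X\in I_n$, where the compact intervals $I_n$ increase to the domain of $T$. Put
\[
\alpha_n=\min\big(1,(\var Y_n/\var X_n)^{1/2}\big),\qquad\beta_n=(\alpha_n\E X_n-\E Y_n)_+ .
\]
Then $\alpha_n\to1$ and $\beta_n\to0$, and for large $n$ the compact case applies to $(\alpha_nX_n-\beta_n,Y_n)$. For some constant $C$,
\[
-C(1+|X|)\le g(\alpha_nX-\beta_n)\le\max(g(X),g(0)).
\]
Both inequalities pass to the limit by dominated convergence.
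\end{proof}

\begin{remark}
The condition on the variances is necessary for $\ladd$. The condition on the means cannot be dropped from Proposition \ref{pr:ew} or Theorem \ref{th:zwet}: take $X$ uniform on $[0,1]$, $Y=X-1$ and $g(x)=x_+$.
\end{remark}

\section{The weakest orders for Sobol indices}\label{s:sobol}

\subsection{Sobol indices of additive and product models}
Let $k\ge2$. For an additive model $f=\sum_jg_j(X_j)+K$,
\begin{equation}\label{eq:Sadd}
S_i=S_{T_i}=\frac{v_i}{v_i+\sum_{j\ne i}v_j},\qquad v_j=\var g_j(X_j).
\end{equation}
For a product model $f=\prod_jg_j(X_j)+K$ whose factors have non zero means,
\begin{equation}\label{eq:Smul}
S_{T_i}=\frac{c_i\prod_{j\ne i}(1+c_j)}{\prod_j(1+c_j)-1}=\frac{c_i}{c_i+1-\prod_{j\ne i}(1+c_j)^{-1}},\qquad c_j=c(g_j(X_j)).
\end{equation}
A star marks the indices obtained when $X_i$ is replaced by a variable $X_i^*$ independent of the other inputs. Only square integrable outputs are considered.

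\begin{prop}\label{pr:equiv}
Fix non constant $g_j(X_j)$ for $j\ne i$, with non zero means in the product case.
\begin{enumerate}
\item In the additive model, $S_i^*\le S_i$ for all $g_i\in\C$ if and only if $X_i^*\ladd X_i$.
\item In the product model, $S_{T_i}^*\le S_{T_i}$ for all $g_i$ with $\log g_i\in\C$ if and only if $X_i^*\lmul X_i$.
\end{enumerate}
In either case one then has $S_{T_j}^*\ge S_{T_j}$ for $j\ne i$.
\end{prop}

\begin{proof}
The expressions \eqref{eq:Sadd} and \eqref{eq:Smul} are strictly increasing in $v_i$ and $c_i$ respectively, and non increasing in their other arguments.
\end{proof}

So $\ladd$ and $\lmul$ are the weakest hypotheses under which the conclusions of \cite{CJMN} hold for these two families.

\subsection{Quadratic functions as differences of variances}
A \emph{weighted set} $(\Gamma,\rho,\sigma)$ consists of a finite set $\Gamma\subset\R$, a probability $\rho$ on $\Gamma$ with positive weights $\rho_x$, and a signed measure $\sigma$ on $\Gamma$ of total mass zero. We write $\rho(g)$ and $\sigma(g)$ for integrals, and put
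\[
D(g)=\sigma\big((g-\rho(g))^2\big),\qquad\osc g=g(\max\Gamma)-g(\min\Gamma).
\]
Choose $\eta>0$ with $\eta|\sigma_x|\le\rho_x/2$ for all $x$. If $X$ and $Y$ have laws $\rho-\eta\sigma$ and $\rho+\eta\sigma$, then
\begin{equation}\label{eq:D}
\var g(Y)-\var g(X)=2\eta D(g).
\end{equation}
Indeed, when $\rho(g)=0$, the means of $g(X)$ and $g(Y)$ are opposite.

A function on $\Gamma$ whose successive slopes are non negative and non decreasing is identified with its piecewise affine extension in $\C$. Note also that $\C$ is invariant under increasing affine changes of the variable.

\begin{lemma}\label{le:real}
Let $\Gamma_0$ be finite, let $x^\circ\notin\Gamma_0$, and let
\[
P(g)=\sum_{x\in\Gamma_0}\big(\sigma_xg(x)^2+2r_xg(x)\big)+\frac{b^2}{\Sigma},
\]
where $b$, the $r_x$ and $\Sigma=\sum_{x\in\Gamma_0}\sigma_x$ are positive. Set $\sigma_{x^\circ}=-\Sigma$, $r_{x^\circ}=b$ and $v=b/\Sigma$. Let $\rho$ be the probability proportional to $r$ on $\Gamma=\Gamma_0\cup\{x^\circ\}$. Then
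\[
D(g)=P(g)-\Sigma\,(g(x^\circ)-v)^2\qquad\text{whenever }\rho(g)=0 .
\]
\end{lemma}

\begin{proof}
Substitute $\sum_{\Gamma_0}r_xg(x)=-b\,g(x^\circ)$ in $P(g)$ and expand the square.
\end{proof}

The next lemma lets us treat the two orders together. One remote atom reduces \eqref{eq:M} to functions of small oscillation, for which it is close to \eqref{eq:A}.

\begin{lemma}\label{le:far}
Let $X$ and $Y$ take values in $[0,1]$, with $\P(X=1)\ge p>0$, and let $0<\kappa\le1/2$. Put $\osc g=g(1)-g(0)$, and call $g\in\C$ \emph{critical} if
\[
\var g(Y)-\var g(X)<\kappa(\osc g)^2 .
\]
For $R\ge1600/(p\kappa^2)$, let $Y_R$ be equal to $R$ with probability $R^{-3}$ and distributed as $Y$ otherwise. Let $g\in\C$.
\begin{enumerate}
\item If \eqref{eq:A} fails for $(X,Y_R)$, then $g$ is critical.
\item If \eqref{eq:M} fails for $(X,Y_R)$, then $\osc g\le\kappa$ and $e^g$ is critical.
\item If $g$ is $\Lambda$-Lipschitz, then $\var g(Y_R)\le\var g(Y)+\Lambda^2/R$.
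\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu=R^{-3}$ and $\varepsilon=\kappa/5$. The bound on $R$ gives $\nu\le p\varepsilon^2/8$ and $\log(2R^3)\le4\sqrt R\le\varepsilon(R-1)$. Points (1) and (3) follow from
\[
\var g(Y_R)=(1-\nu)\var g(Y)+\nu(1-\nu)\big(g(R)-\E g(Y)\big)^2 .
\]
For (2), assume $g(0)=0$. Put $G=e^g\in\C$, $m=\E G(Y)$ and $\xi=\nu(G(R)-m)/m\ge0$. The same formula gives
\[
c(G(Y_R))=(1-\nu)\,\frac{c(G(Y))+\xi^2/\nu}{(1+\xi)^2}.
\]
Also $c(G(X))\le G(1)/\E G(X)\le1/p$. If $\xi\ge\varepsilon$, then $c(G(Y_R))\ge\varepsilon^2/(8\nu)\ge1/p$, and \eqref{eq:M} holds. So $\xi<\varepsilon$. By convexity $g(R)\ge Rg(1)$, whence
\[
e^{(R-1)g(1)}\le G(R)/m=1+\xi/\nu\le2R^3 .
\]
Thus $g(1)\le\varepsilon$, and $1\le G\le e^\varepsilon$ on $[0,1]$. If $G$ were not critical, the bound $\var G(X)\le(\osc G)^2/4$ would give $\var G(Y)\ge(1+4\kappa)\var G(X)$. Then
\[
c(G(Y_R))\ge(1-\varepsilon)e^{-4\varepsilon}(1+4\kappa)\,c(G(X))\ge(1-\kappa)(1+4\kappa)\,c(G(X))\ge c(G(X)),
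\]
a contradiction.
\end{proof}

\subsection{Every test function is needed}

\begin{theorem}\label{th:dense}
Let $t\in\C$, let $\Gamma_0\subset\R$ be finite and let $\varepsilon>0$. There are finitely supported variables $X\lst Y$ with the following properties.
\begin{enumerate}
\item Each of \eqref{eq:A} and \eqref{eq:M} fails for some $g\in\C$.
\item If either fails for $g\in\C$, then $|\alpha g+\beta-t|\le\varepsilon$ on $\Gamma_0$ for some $\alpha>0$ and $\beta\in\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $|\Gamma_0|\ge2$ and $\varepsilon<1$. After adding a constant and a small linear function, we may also assume that $t$ is strictly increasing and that $t\ge1$ on $\Gamma_0$. It is enough to obtain (2) with $3\varepsilon$.

Take $P(g)=\sum_{\Gamma_0}(g+t)^2-\varepsilon^2$ in Lemma \ref{le:real}, and apply the identity to $-g$. This gives
\begin{equation}\label{eq:ball}
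D(g)=\sum_{\Gamma_0}(g-t)^2-\varepsilon^2-|\Gamma_0|\,(g(x^\circ)+v)^2\qquad\text{if }\rho(g)=0 .
\end{equation}
Let $g_0=t$ on $\Gamma_0$, and define $g_0(x^\circ)<0$ by $\rho(g_0)=0$. This value does not depend on the position of $x^\circ$. We place $x^\circ$ so far to the left of $\Gamma_0$ that $g_0\in\C$. Then $D(g_0)<0$. Define $X,Y$ as in \eqref{eq:D}. Since $\sigma$ is negative only at the leftmost point, $X\lst Y$.

Change the variable so that $x^\circ=0$ and $\max\Gamma_0=1$. Every $g\in\C$ with $\osc g>0$ has an image $\tilde g=\alpha g+\beta$, with $\alpha>0$, such that $\rho(\tilde g)=0$ and $\tilde g(0)=-v$. As $v=\rho(\tilde g-\tilde g(0))$, we have $\osc\tilde g\le\Omega:=v/\rho_1$. Choose $\kappa\in(0,1/2]$ with $\kappa\Omega^2\le2\eta\varepsilon^2$ and $\kappa\Omega\le\varepsilon$. By \eqref{eq:D} and \eqref{eq:ball}, every critical $g$ satisfies $|\tilde g-t|\le2\varepsilon$ on $\Gamma_0$.

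The required pair is $(X,Y_R)$ for large $R$; it still satisfies $X\lst Y_R$. Point (1) follows from Lemma \ref{le:far}(3), applied to $g_0$, and from Remark \ref{rk:MA}. If \eqref{eq:A} fails for $g$, then $g$ is critical and (2) holds. If \eqref{eq:M} fails, take $g(0)=0$. Then $G=e^g$ is critical, and
\[
|G-1-g|\le(\osc g)^2\le\kappa\osc G\quad\text{on }[0,1].
\]
So $\tilde G=\alpha G+\beta$ is within $\kappa\Omega\le\varepsilon$ of $\alpha g+\alpha+\beta$, which proves (2).
\end{proof}

Consequently, if a family of test functions suffices to check one of the two orders, its increasing affine images are dense in $\C$ for pointwise convergence. For instance, a piecewise affine function with at most $n$ kinks is affine on three consecutive points out of any $2n+3$. Such functions cannot approximate $e^x$, so they do not suffice for any $n$.

\subsection{The weakest orders are coNP-hard}
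Laws are now given by finite lists of rational atoms and weights, written in binary. A list $a=(a_1,\dots,a_n)$ of positive integers is \emph{balanced} if $\sum_i\pm a_i=0$ for some choice of signs. Deciding this is the NP-complete problem \textsc{Partition} \cite{Karp}.

\begin{theorem}\label{th:hard}
From $a$ one can compute in polynomial time the laws of two variables $X,Y$, with at most $4n+8$ atoms and with $\E X\le\E Y$, such that:
\begin{enumerate}
\item if $a$ is not balanced, then $X\ladd Y$ and $X\lmul Y$;
\item if $a$ is balanced, then neither relation holds.
\end{enumerate}
Deciding $\ladd$ is coNP-complete and deciding $\lmul$ is coNP-hard, even for pairs with $\E X\le\E Y$.
\end{theorem}

We say that a weighted set \emph{encodes $a$ with margin $\kappa>0$} in the following situation.
\begin{itemize}
\item If $a$ is not balanced, then $D(g)\ge\kappa(\osc g)^2$ for all $g\in\C$.
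\item If $a$ is balanced, then $D(g)\le-\kappa(\osc g)^2<0$ for some $g\in\C$.
\end{itemize}
We can change the variable, divide $\sigma$ and $\kappa$ by a common factor, and decrease $\kappa$. An encoding can therefore be \emph{normalized} so that $\min\Gamma=0$, $\max\Gamma=1$, $\sum_x|\sigma_x|\le1$ and $\kappa\le1$.

\begin{lemma}\label{le:enc}
A rational weighted set with $4n+4$ points which encodes $a$, and a margin for it, can be computed in polynomial time.
\end{lemma}

\begin{proof}
We alternate short intervals, on which the slope of $g$ chooses a sign, and long intervals, which carry the partial sums. Let $A=\sum_ia_i$ and $L=576nA^2$. Define
\[
z_0=0,\qquad z_{2i+1}=z_{2i}+L,\qquad z_{2i+2}=z_{2i+1}+1\qquad(0\le i\le n),
\]
and $x^\circ=z_{2n+2}$. Put
\[
t_0(x)=\sum_{i=1}^n\Big(a_i+\frac{2A}L\Big)\big[(x-z_{2i-1})_++(x-z_{2i})_+\big],\qquad B=t_0(x^\circ),\qquad t=t_0-4B .
\]
Thus $-4B\le t\le-3B$ on $[0,x^\circ]$. For a function $g$, write
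\[
y_j=g(z_j)-t(z_j)\quad(0\le j\le2n+1),\qquad d_i=y_{2i}-y_{2i-1},\qquad s_i=y_{2i}+y_{2i+1},
\]
and let
\begin{align}
Q(g)&=\sum_{i=1}^n(a_i^2-d_i^2)+\sum_{i=0}^ns_i^2+y_0^2+y_{2n+1}^2\label{eq:Q1}\\
&=\sum_{i=1}^na_i^2+2y_0^2+2y_{2n+1}^2+2\sum_{j=0}^{2n}y_jy_{j+1}.\label{eq:Q2}
\end{align}
We shall use the recursion
\begin{equation}\label{eq:rec}
y_1=s_0-y_0,\qquad y_{2i}=y_{2i-1}+d_i,\qquad y_{2i+1}=s_i-d_i-y_{2i-1}.
\end{equation}

\emph{Step 1: if $a$ is balanced, then $Q(g_0)=0$ for some $g_0\in\C$.}
Choose $d_i=\pm a_i$ with $\sum_i(-1)^id_i=0$, and take $y_0=0$ and all $s_i=0$. By \eqref{eq:rec}, $|y_j|\le A$ and $y_1=y_{2n}=y_{2n+1}=0$. Let $g_0$ be $t$ plus the piecewise affine interpolant of the $y_j$, extended by zero. The slope of the interpolant is $\pm a_i$ on $[z_{2i-1},z_{2i}]$, and is at most $2A/L$ in absolute value on the long intervals. The kinks of $t$ compensate these changes of slope, so $g_0\in\C$. By \eqref{eq:Q1}, $Q(g_0)=0$. Moreover $g_0(0)=-4B$ and $g_0(x^\circ)=-3B$.

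\emph{Step 2: if $a$ is not balanced, then $Q\ge1/(8n)$ on $\C$.}
Let $g\in\C$, and put
\[
M=\max_j|y_j|,\qquad q=|y_0|+|y_{2n+1}|+\sum_{i=0}^n|s_i|,\qquad u=\max(1,q).
\]
Comparing the chord of $g$ on $[z_{2i-1},z_{2i}]$ with its chords on the two adjacent long intervals gives
\[
|d_i|\le a_i+\varepsilon,\qquad\text{where }\varepsilon=2(A+M)/L .
\]
By \eqref{eq:rec}, $M\le q+A+n\varepsilon$. Since $n\varepsilon\le(A+M)/2$, we get $A+M\le2q+4A$, and so $\varepsilon\le12Au/L$.

Let $\Delta_i=\big||d_i|-a_i\big|$. If $|d_i|\le a_i$, then $a_i^2-d_i^2\ge\Delta_i$. Otherwise $\Delta_i\le\varepsilon$ and $a_i^2-d_i^2=-2a_i\Delta_i-\Delta_i^2$. In both cases
\[
a_i^2-d_i^2\ge\Delta_i-3a_i\varepsilon-\varepsilon^2 .
\]
The other $n+3$ squares in \eqref{eq:Q1} add up to at least $q^2/(4n)$. By \eqref{eq:rec}, $|\sum_i(-1)^id_i|\le q$. Every signed sum of the $a_i$ is a non zero integer, so $q+\sum_i\Delta_i\ge1$. Hence
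\[
Q(g)\ge(1-q)_++\frac{q^2}{4n}-3A\varepsilon-n\varepsilon^2\ge\frac{u^2}{4n}-\frac{72A^2u^2}{L}=\frac{u^2}{8n}\ge\frac1{8n}.
\]

\emph{Step 3: removing the products $y_jy_{j+1}$.}
Let $\Gamma_0$ consist of $z_0,\dots,z_{2n+1}$ and of the midpoints $\bar z_j=(z_j+z_{j+1})/2$, for $0\le j\le2n$. Put $\bar y_j=g(\bar z_j)-t(\bar z_j)$ and
\[
w_j=y_j+y_{j+1}-2\bar y_j=g(z_j)+g(z_{j+1})-2g(\bar z_j).
\]
For $g\in\C$ we have $w_j\ge0$. Define
\[
P_0(g)=\sum_{i=1}^na_i^2+2y_0^2+(8n+6)y_{2n+1}^2+\sum_{j=0}^{2n}\big(4\bar y_j^2-y_j^2-y_{j+1}^2+9Bw_j\big).
\]
By \eqref{eq:Q2},
\begin{equation}\label{eq:PQ}
P_0(g)=Q(g)+(8n+4)y_{2n+1}^2+\sum_{j=0}^{2n}w_j\big(9B+w_j-2y_j-2y_{j+1}\big).
\end{equation}
For $g\in\C$, monotonicity gives $y_j\le y_{2n+1}+B$. Each term of the last sum is then at least $w_j(w_j-4y_{2n+1})\ge-4y_{2n+1}^2$. Hence $P_0\ge Q$ on $\C$. In the balanced case, \eqref{eq:PQ} gives $P_0(g_0)=0$.

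As a polynomial in the values of $g$ on $\Gamma_0$, $P_0$ has no mixed term, and its quadratic coefficients add up to $\Sigma=12n+10$. Its linear coefficients are positive. Indeed, the $j$-th summand contributes $2t+9B\ge B$ at $z_j$ and $z_{j+1}$, and $-8t-18B\ge6B$ at $\bar z_j$, while the two remaining squares contribute positive multiples of $-t$. Finally $P_0(0)\ge1$, by \eqref{eq:Q2} and \eqref{eq:PQ}.

\emph{Step 4: the weighted set.}
By bisection, find a rational $b>0$ such that
\[
\lambda=P_0(0)-b^2/\Sigma\in[1/(32n),1/(16n)].
\]
Apply Lemma \ref{le:real} to $P=P_0-\lambda$ and $x^\circ$.

Suppose that $a$ is not balanced. Any $g\in\C$ with $\osc g>0$ can be translated and scaled so that $\rho(g)=0$ and $g(x^\circ)=v$. Then $D(g)=P(g)\ge1/(16n)$, and $v=\rho(v-g)\ge\rho_0\osc g$.

Suppose that $a$ is balanced. Since $g_0<0$ on $\Gamma$, we can raise its value at the last point $x^\circ$ to obtain $g\in\C$ with $\rho(g)=0$. Then $D(g)\le P(g)=-\lambda\le-1/(32n)$, and $4B=\rho(g-g(0))\ge\rho_{x^\circ}\osc g$.

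Thus $\kappa=(32n)^{-1}\min(\rho_0/v,\rho_{x^\circ}/(4B))^2$ is a margin. All these numbers have polynomial bit length and are computed in polynomial time.
\end{proof}

It remains to order the means.

\begin{lemma}\label{le:mean}
From a rational encoding of $a$ and its margin, one can compute in polynomial time an encoding $(\Gamma',\rho',\sigma')$ with three more points and $\sum_xx\sigma'_x\ge0$, together with a margin.
\end{lemma}

\begin{proof}
Normalize the encoding, and let $1/\Lambda$ be the distance between the last two points of $\Gamma$. Put $z=6/\kappa$, $C=1+\Lambda z$, $\zeta=\kappa/(36C^2)$ and $\theta=\zeta/12$. Let
\begin{align*}
\sigma'&=\sigma+\tfrac\kappa2\big(\delta_{z+1}-\delta_{z+2}+\tfrac13\delta_{z+3}-\tfrac13\delta_0\big)+\zeta(\delta_{z+3}-\delta_0),\\
\rho'&=(1-\theta)\rho+\tfrac\theta3(\delta_{z+1}+\delta_{z+2}+\delta_{z+3}).
\end{align*}
Then $\sum_xx\sigma'_x\ge-1+\kappa z/6=0$.

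Let $g\in\C$ with $g(0)=0$. Put $W=g(z+3)$, $m=\rho'(g)$ and $u_j=g(z+j)-m$. We have $W\ge9g(1)$ and $0\le m-\rho(g)\le\theta W$, so that $0\le m\le g(1)+\theta W\le W/4$. The new form is
\[
D'(g)=D(g)-2(m-\rho(g))\sigma(g)+\tfrac\kappa2\big(\Pi-\tfrac13m^2\big)+\zeta W(W-2m),
\]
where $\Pi=u_1^2-u_2^2+u_3^2/3$. The second term is at most $2\theta W^2$ in absolute value. Moreover $\Pi\ge0$. Indeed, if $u_2<0$, then $u_1^2\ge u_2^2$ by monotonicity. If $u_2\ge0$, then $u_2^2\le(u_1+u_3)^2/4\le u_1^2+u_3^2/3$, by convexity and the Cauchy--Schwarz inequality.

If $a$ is not balanced, we use $D(g)\ge\kappa g(1)^2$ and $\kappa m^2/6\le\kappa g(1)^2+\theta W^2$ to get
\[
D'(g)\ge(\zeta/2-3\theta)W^2=\zeta W^2/4 .
\]
If $a$ is balanced, take $g\in\C$ with $g(0)=0$, $g(1)=1$ and $D(g)\le-\kappa$. Keep its values on $\Gamma$ and set $g(z+j)=jC$ for $j=1,2,3$. The slopes on $\Gamma$ are at most $\Lambda$ and the new ones are $\Lambda,C,C$, so the function stays in $\C$. Now $\Pi=m^2/3$ and $\kappa=4\zeta W^2$, whence
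\[
D'(g)\le-\kappa+2\theta W^2+\zeta W^2\le-2\zeta W^2 .
\]
So $\zeta/4$ is a margin.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hard}]
Apply Lemmas \ref{le:enc} and \ref{le:mean}, and normalize the result. Let $\kappa$ be its margin and $1/\Lambda$ the distance between its last two points. Take $\eta=\frac12\min_x\rho_x$ and define $X,Y$ as in \eqref{eq:D}. Then $\E X\le\E Y$ and $\P(X=1)\ge\eta$.

Apply Lemma \ref{le:far} with $p=\eta$, with $2\eta\kappa$ in place of $\kappa$, and with an admissible integer $R>\Lambda^2/(2\eta\kappa)$ of polynomial bit length. The pair we output is $(X,Y_R)$, and $\E X\le\E Y_R$. If $a$ is not balanced, no function is critical, so both orders hold. If $a$ is balanced, some piecewise affine $g\in\C$ has $\osc g=1$ and $\var g(Y)-\var g(X)\le-2\eta\kappa$. It is $\Lambda$-Lipschitz, so \eqref{eq:A} fails for $(X,Y_R)$. By Remark \ref{rk:MA}, neither order holds. This proves (1), (2) and the two hardness claims.

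Finally, on the atoms $x_1<\dots<x_N$ of two laws, the elements of $\C$ are the functions $\beta+\sum_j\gamma_j(x-x_j)_+$ with $\gamma_j\ge0$. The order $\ladd$ therefore says that a rational quadratic form in $\gamma$, computable in polynomial time, is non negative on the non negative orthant. This property is in coNP \cite{MK,Vav}.
\end{proof}

\section{Examples}\label{s:ex}

\subsection{Log-concave inputs with given means and variances}
Let $X_j$ have mean $m_j$ and standard deviation $s_j>0$. Put
\[
X_j^\pm=m_j\pm s_j(\mathcal E_j-1),
\]
where the $\mathcal E_j$ are independent standard exponential variables. Let $S^+_{T_i}$ be the index computed with $X_i^+$ and with $X_j^-$ for $j\ne i$. Define $S^-_{T_i}$ by exchanging the signs.

\begin{theorem}\label{th:lc}
Let $k\ge2$. Let $f$ be additive with all $g_j\in\C$, or a product with all $\log g_j\in\C$, the $g_j$ being non constant. Let the $X_j$ be independent, with log-concave densities. Assume that $f$ has finite positive variance under their law and under the two laws just described. Then
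\[
S^-_{T_i}\le S_{T_i}\le S^+_{T_i}.
\]
Both bounds are attained by log-concave inputs with the same means and variances.
\end{theorem}

\begin{proof}
Let $F$ be the distribution function of $X_j$. Both $F$ and $1-F$ are log-concave \cite{Prekopa}. The variable $-\log(1-F(X_j))$ is standard exponential and is a non decreasing convex function of $X_j$, so $X_j\lc X_j^+$. On the interior of the support, $\log F$ is concave and strictly increasing, so its inverse is convex. As $\log F(X_j)$ has the law of $-\mathcal E_j$, we get $X_j^-\lc X_j$. We conclude by Theorem \ref{th:zwet} and the monotonicity of \eqref{eq:Sadd} and \eqref{eq:Smul}. The bounds are attained because the $X_j^\pm$ are log-concave.
\end{proof}

\subsection{Value at Risk}
The Value at Risk in \cite[Section 3.1]{CJMN} is $100\exp(X_1+qX_2)-100$. Here $X_1$ is the drift, $X_2$ is the volatility, and $q\approx1.2816$ is the standard normal quantile of level $0.9$. The reference case of that paper takes both inputs uniform on $[0,1]$. Suppose that we retain only their means, their variances and their log-concavity, with no constraint on the supports. For $a>0$ and $as_j<1/2$,
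\[
c\big(e^{aX_j^\pm}\big)=\frac{(as_j)^2}{1\mp2as_j}.
\]
With $s_j=1/\sqrt{12}$, Theorem \ref{th:lc} gives the following extreme values, rounded to two digits.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
total index & minimum & uniform inputs & maximum\\
\hline
drift & $0.13$ & $0.41$ & $0.73$\\
volatility & $0.32$ & $0.64$ & $0.91$\\
\hline
\end{tabular}
\end{center}
The maximum for one input is attained together with the minimum for the other. So two moments and log-concavity do not determine which parameter is the more influential.

\section{Concluding remarks}\label{s:concl}

For the two families of models considered here, the hypotheses of \cite{CJMN} can be weakened, but the weakest hypotheses have no polynomial time test unless $\mathrm P=\mathrm{NP}$. Unless $\mathrm{NP}=\mathrm{coNP}$, they do not even admit certificates that can be verified in polynomial time. In particular, chains of intermediate laws of polynomial total size, linked by Proposition \ref{pr:ew} and Theorem \ref{th:zwet}, then fail to cover all ordered pairs.

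Two questions are not answered here. Our reduction uses large integers and exponentially small margins, so it says nothing about deciding \eqref{eq:A} up to a fixed relative error. It also orders the means only. We do not know whether the problem stays hard under the additional hypothesis $X\lst Y$, that is, for the order $\le_{\rm st:icx}$.

\end{document}
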